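# A Doppler Threshold for Clairvoyant Stable Spectrum Access over Bandlimited Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectrum access by $M$ users over $K\ge M$ fading channels, where each user measures only the channel it accesses. Learning algorithms for this problem usually approximate the fading by a Markov chain and compete with a fixed allocation. We work with Gaussian multipath fading itself, and compete with a clairvoyant that sees all current gains and selects their stable (or maximum sum-rate) matching in every slot. We find the threshold at which the clairvoyant can be matched. For each user and each set of channels, compare the fraction of slots that the clairvoyant spends in the set with the fading degrees of freedom per slot that are visible only in that set. If the fraction is always larger and measurements are exact, our algorithm makes the clairvoyant's choice in all but finitely many slots and has bounded regret. With noise, its loss per slot vanishes with the noise level. The algorithm knows the multipath structure and the Doppler supports, but not the spectral densities, which are assumed to lie in $L^p$ for some $p>1$. For stable matching it is distributed, given a contention period in each slot and a one-bit interrupt. If the fraction is smaller for some set, and the densities are positive on the supports, every policy errs in a constant fraction of the slots. The case of equality is left open.

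## I. Introduction

A band is divided into $K$ orthogonal channels and shared by $M\le K$ users. In each slot a user accesses one channel and measures its gain there. The other gains keep evolving unobserved, so the problem is a restless bandit.

Gafni and Cohen [1] modeled the gains by unknown finite-state Markov chains. They obtained logarithmic regret with respect to the stable matching of the *expected* rates. That benchmark never changes channels, so it gives up the gain from following the fading. They adopted it because optimal control of restless Markov bandits is intractable in general.

The allocation that one would like to use is the stable matching of the *current* rates. Opportunistic carrier sensing (CSMA) computes it when the rates are known [2]. Under Markovian fading with fresh randomness in every slot it is out of reach. However, the Markov chain is an approximation. In the standard physical model, Clarke's [3], the spectrum of a gain is confined to the Doppler band, and the gain can be predicted from sufficiently many past samples.

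Reserving slots for such samples costs linear regret. A policy with sublinear loss must obtain almost all of them from the clairvoyant's own choices, which are irregular and depend on the signal being sampled. We determine when those samples suffice.

### A. Main Results

*a) A threshold for the clairvoyant benchmark.* Let $q_i(A)$ be the probability that the clairvoyant places user $i$ in a set $A$ of channels. Let $d_i(A)$ be the number of degrees of freedom per slot of that user's fading that cannot be seen outside $A$, defined in (2). The deciding quantity is
$$\Delta=\min_{i,\ A\neq\emptyset}\big(q_i(A)-d_i(A)\big).$$
With exact measurements, the expected number of wrong allocations is bounded if $\Delta>0$ (Theorem 1) and linear if $\Delta<0$ (Theorem 2). The first statement needs spectral densities in $L^p$ for some $p>1$. The second needs densities that are positive on the Doppler supports. Clarke's spectrum satisfies both.

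For a tapped-delay-line OFDM channel with two adjacent taps, $\Delta>0$ means that the normalized Doppler widths of each user's taps sum to less than one. This condition does not involve $M$, $K$, the path losses or the tap powers (Corollary 2).

*b) Algorithm development.* We give an algorithm, Distributed Stable Matching by Prediction (DSMP). Each user checks whether its recent channel choices allow an accurate prediction of all its gains. If every user passes, the users contend with their predicted rates. Otherwise they explore for a short time. A user needs its multipath matrix, sets containing its Doppler supports, and a bound on the noise. It does not need the spectra, the expected rates or $q_i$. Under the conditions of Theorem 1 and without noise, exploration eventually stops for good.

*c) Performance analysis.* Counting degrees of freedom shows that $\Delta\ge0$ is necessary. It does not show sufficiency: a round-robin schedule can satisfy every counting inequality and still fail through aliasing (Remark 2). Our main technical result (Theorem 3) shows that, for supports that are finite unions of arcs, the strict inequalities suffice for every stationary schedule whose remote past is trivial. The clairvoyant's schedule has this property. We then convert this qualitative statement into exponentially accurate prediction that tolerates a small fraction of arbitrary slots.

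### B. Related Work

For restless Markov bandits, logarithmic regret against fixed arms was obtained in [4], [5], and against a fixed stable matching in [1]. Regret of order $\sqrt T$, up to logarithms, is possible against the best causal policy [6]. Recent work on dynamic benchmarks includes [7], [8]. Our maximum sum-rate benchmark dominates every causal policy. Our model is Gaussian, so our results do not contain these finite-state results.

Clairvoyant benchmarks were studied for Brownian arms [9], dependent Gaussian arms [10] and time-varying Gaussian processes [11], with regret bounds that are linear at a fixed rate of variation. Bardou and Thiran [12] relate the regret of time-varying Bayesian optimization to the temporal spectrum, including the bandlimited case. We know of no earlier threshold between bounded and linear clairvoyant regret for fading with a spectral density, even for one user.

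Recovery and prediction of bandlimited processes are classical [13], and predictors that use only the Doppler support appear in [14]. The measure of that support also governs noncoherent capacity at high SNR [15]. Necessary sampling densities are due to Landau [16]. Venkataramani and Bresler [17] extended them to multichannel sampling, with one inequality for each subset of outputs. Our inequalities have their form, and the rank count in Theorem 2 is an adaptive version of that idea. Corollary 2 parallels Bello's area criterion for channel measurement [18], [19].

Known sufficiency results at these densities use designed patterns [19], [20], or concern a scalar signal in a single band [13], [21]. Here the signal is vector-valued and multiband, only past samples are available, and the pattern is dictated by the signal. The classical tools that we use are credited in the Appendix.

## II. System Model and Problem Formulation

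Let $\mathcal K=\{1,\dots,K\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$. The gain of user $i$ on channel $k$ in slot $t\in\mathbb Z$ is
$$h_{ik}(t)=\sum_{\ell=1}^{L_i}v^i_{k\ell}\,g_{i\ell}(t),\tag{1}$$
and its rate is $r_{ik}(t)=\log(1+|h_{ik}(t)|^2)$. We assume the following throughout.

**(A1)** The paths $g_{i\ell}$ are independent, zero-mean, circularly symmetric, stationary complex Gaussian processes. Path $g_{i\ell}$ has positive power, and a spectral density $f_{i\ell}$ that vanishes outside a closed set $\Omega_{i\ell}\subseteq\mathbb T$.

**(A2)** The matrix $V_i=(v^i_{k\ell})$ has no zero row or column, and no row is a unit-modulus multiple of another row. This excludes ties between rates.

Independent channels correspond to $V_i=I$. Under Clarke's model with maximal Doppler shift $f_D$ and slot length $T_s$, the density is proportional to $((f_DT_s)^2-\omega^2)^{-1/2}$ on an arc of length $2f_DT_s$. It lies in $L^p$ for every $p<2$.

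In slot $t\ge1$, user $i$ chooses a channel $k=a_i(t)$ and then measures $y_{ik}(t)=h_{ik}(t)+z_{ik}(t)$. The noise satisfies $E|z_{ik}(t)|^2\le\sigma^2$ for all $i,k,t$. The user obtains $X_i(t)=r_{ik}(t)$ if it is alone on the channel, and $X_i(t)=0$ otherwise. As in [1], a collision does not prevent the measurement.

### A. Notations

We write $|\Omega|$ for Lebesgue measure. For $A\subseteq\mathcal K$ define
$$\rho_i(A)=\int_{\mathbb T}\operatorname{rank}\big(v^i_{k\ell}:\ k\in A,\ \ell\text{ with }\omega\in\Omega_{i\ell}\big)\,d\omega,\qquad d_i(A)=\rho_i(\mathcal K)-\rho_i(\mathcal K\setminus A).\tag{2}$$
A probability vector $q$ on $\mathcal K$ is *sufficient* for user $i$ if $q(A)>d_i(A)$ for every nonempty $A$.

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the whole instance, but not on the time or on $\sigma$.

### B. The Clairvoyant Stable Allocation

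A matching assigns distinct channels to the users. It is *stable* if there is no pair $(i,k)$ whose rate exceeds both the current rate of user $i$ and the rate of the user, if any, that holds channel $k$. For distinct rates the stable matching is unique. It is found by repeatedly selecting the largest remaining entry and deleting its row and column [2].

Let $\Phi$ map a gain matrix to its stable matching, or alternatively to its maximum sum-rate matching. Ties are broken in a fixed order. The results hold for both rules unless stated otherwise. The clairvoyant plays $a^*(t)=\Phi(h(t))$, and we set
$$q_i(A)=\Pr\big(a_i^*(0)\in A\big),\qquad \Delta=\min_{i,\ A\ne\emptyset}\big(q_i(A)-d_i(A)\big).\tag{3}$$

### C. The Objective

We measure the expected number of wrong allocations and the regret:
$$N(T)=\sum_{t=1}^T\Pr\big(a(t)\ne a^*(t)\big),\qquad R(T)=E\sum_{t=1}^T\sum_{i=1}^M\big(r_{i,a_i^*(t)}(t)-X_i(t)\big).$$
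For the maximum sum-rate rule, $R(T)$ bounds the regret against every policy, including the optimal causal policy with known statistics. For the stable rule $R(T)$ can be negative, and $N(T)$ is the more informative quantity.

## III. The Distributed Stable Matching by Prediction (DSMP) Algorithm

Time is divided into frames. Frame $j=1,2,\dots$ has length
$$m_j=\min\Big\{j,\ \big\lfloor\sqrt{\log(1/\sigma)}\big\rfloor\Big\},$$
where $\sigma\le1/e$, and $m_j=j$ if $\sigma=0$. A frame consists of an exploitation phase followed by an exploration phase. Either phase may be empty.

### A. The structure of the exploration phase

User $i$ fixes any sufficient vector $q_i^\circ$. One exists when $\Delta>0$, because $q_i$ is sufficient, and finding one requires only $V_i$ and the sets $\Omega_{i\ell}$. The user draws a private i.i.d. sequence $a_i^\circ(t)$ with law $q_i^\circ$. In an exploration slot it accesses channel $a_i^\circ(t)$.

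### B. The structure of the exploitation phase

Let slot $t$ lie in a frame of length $m$, and let $s$ range over $\max\{1,t-m^2\}\le s<t$. A *certificate* for user $i$ is an array of complex numbers $c_{ks}$ such that, for all $k$, $\ell$ and $\omega\in\Omega_{i\ell}$,
$$\sum_s|c_{ks}|\le e^{m^2/2},\qquad \Big|v^i_{k\ell}-\sum_sc_{ks}\,v^i_{a_i(s)\ell}\,\mathbf e(\omega(s-t))\Big|\le e^{-m}.\tag{4}$$
This is a convex feasibility problem. It depends on the past only through the user's recent channel choices. If it is feasible, the user takes the solution of least Euclidean norm and predicts
$$\hat h_{ik}(t)=\sum_sc_{ks}\,y_{i,a_i(s)}(s),\qquad k\in\mathcal K.\tag{5}$$

In an exploitation slot the users play $\Phi(\hat h(t))$. For the stable rule this is done by opportunistic CSMA [2], with the predicted rates as indices. We assume that contention is completed at the start of each slot, and we do not charge for its duration. Contention provides no measurements of the gains. For the maximum sum-rate rule the predictions remain local, but a procedure for computing the assignment is required.

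### C. Choosing between the phases

As in [1], a user can send an interrupt signal that all users hear.

**Algorithm 1: DSMP for user $i$, in each frame.**

1. At the start of a slot, test (4). If it is infeasible, send an interrupt.
2. If any user has sent an interrupt, explore in this slot and in all remaining slots of the frame.
3. Otherwise compute (5), contend with the predicted rates, and access the channel obtained. Return to step 1 in the next slot.

## IV. Regret Analysis

**Theorem 1.** *Assume (A1), (A2), and that all $f_{i\ell}$ lie in $L^p$ for some $p>1$. Let $\alpha=\min\{1/2,\,1-1/p\}$. If $\Delta>0$, then DSMP has the following properties.*

*(i) If $\sigma=0$, then $N(T)+|R(T)|\le C$ for all $T$. In particular, almost surely $a(t)=a^*(t)$ for all but finitely many $t$.*

*(ii) If $0<\sigma\le1/e$, then for all $T$,*
$$N(T)+|R(T)|\le C+CT\exp\big(-c\,(\log(1/\sigma))^{\alpha}\big).$$

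**Theorem 2.** *Assume (A1), (A2), and that each $f_{i\ell}$ is positive almost everywhere on $\Omega_{i\ell}$. If $\Delta<0$, there is $c>0$ such that every policy with exact measurements has $N(T)\ge cT$ for all $T$. This includes randomized centralized policies that know all the statistics. For the maximum sum-rate rule, also $R(T)\ge cT$.*

Theorem 2 covers noise that is independent of the fading, since a randomized policy can simulate it. So when both theorems' assumptions hold and $\Delta\ne0$, the sign of $\Delta$ also decides whether the error rate can be made to vanish with such noise.

Theorem 1 rests on the following sampling theorem. It concerns one user, so we omit the index $i$ and write $v_k$ for row $k$ of $V$. Let $\mathcal H$ be the space of sequences $F\in\ell^2(\mathbb Z;\mathbb C^L)$ of the form
$$F_\ell(t)=\int_{\Omega_\ell}\varphi_\ell(\omega)\,\mathbf e(\omega t)\,d\omega,\qquad\varphi_\ell\in L^2(\Omega_\ell).\tag{6}$$
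A process $(a(t))_{t\in\mathbb Z}$ has a *trivial remote past* if every event in $\bigcap_t\sigma(a(s):s<t)$ has probability zero or one.

**Theorem 3.** *Let $V$ have no zero column, and let each $\Omega_\ell$ be a finite union of arcs. Let $(a(t))$ be a stationary $\mathcal K$-valued process with a trivial remote past, such that $\Pr(a(0)\in A)>d(A)$ for every nonempty $A$. Then almost surely the following holds. Every $F\in\mathcal H$ with $v_{a(t)}F(t)=0$ for all $t<0$ satisfies $VF(t)=0$ for all $t\in\mathbb Z$.*

The proofs are given in the Appendix. The constants in Theorem 1 come from a limiting argument and are not explicit.

**Remark 1.** Real fading is only approximately bandlimited [22]. Suppose that the true gain is (1) plus an arbitrary term of power at most $\sigma^2$, with $\sigma\le 1/(2e)$. Treat this term as noise, and run DSMP with $2\sigma$ in place of $\sigma$. By Markov's inequality and Lemma 1 below with radius $\sqrt\sigma$, the term changes the clairvoyant's choice with probability $O(\sigma^{1/(8M)})$. Hence the bound on $N(T)$ in Theorem 1(ii) also holds against the clairvoyant that sees the true gains.

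**Remark 2.** The assumption on the remote past cannot be dropped. Take $K\ge3$ and $v_k=(1,\mathbf e(-k/K))$, and let $\Omega_1=\Omega_2$ be an arc of length $\beta\in(1/K,1/2)$. The uniform vector is sufficient, by the proof of Corollary 2. But round robin measures $F_1(t)+\mathbf e(-(t+t_0)/K)F_2(t)$, where $t_0$ is its starting phase. The frequency bands of the two terms overlap, so this expression vanishes identically for some $F$ with $VF\ne0$.

## V. Results for Standard Fading Models

In this section the densities satisfy the assumptions of both Theorem 1 and Theorem 2.

### A. Independent channels

**Corollary 1.** *Let $V_i=I$ and $\beta_{ik}=|\Omega_{ik}|$. Theorem 1 applies if $q_i(\{k\})>\beta_{ik}$ for all $i,k$. Theorem 2 applies if $q_i(\{k\})<\beta_{ik}$ for some $i,k$. If each user has the same mean power on all channels, the threshold is $\max_{i,k}\beta_{ik}=1/K$.*

*Proof.* Here $d_i(A)=\sum_{k\in A}\beta_{ik}$. Under equal powers the law of $h(0)$ is invariant under permutations of the channels, so $q_i(\{k\})=1/K$. $\square$

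### B. Frequency-selective channels

**Corollary 2.** *Let $v^i_{k\ell}=\mathbf e(-k\tau_{i\ell}/K)$, where the delays $\tau_{i\ell}\in\{0,\dots,K-1\}$ of each user are distinct and two of them are adjacent. Put $B_i=\sum_\ell|\Omega_{i\ell}|$. Theorem 1 applies if $\max_iB_i<1$, and Theorem 2 applies if $\max_iB_i>1$.*

*Proof.* The adjacent delays give (A2). A cyclic shift of the channels multiplies each path by a phase, which preserves the joint law. Hence $q_i(A)=|A|/K$.

Fix $\omega$, and let $W$ consist of the $L(\omega)$ columns of $V_i$ with $\omega\in\Omega_{i\ell}$. These columns are orthogonal, so $WW^*/K$ is a projection with constant diagonal $L(\omega)/K$. The rank of a principal submatrix of a projection is at least its trace. Therefore the rows of $W$ outside $A$ have rank at least $(1-|A|/K)L(\omega)$. Integrating gives $d_i(A)\le B_i|A|/K$, with equality for $A=\mathcal K$. $\square$

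For example, a 2 GHz carrier, a speed of 20 km/h and 1 ms slots give $2f_DT_s\approx0.074$. Under Clarke's model the threshold then lies between 13 and 14 taps, however many channels there are.

## VI. Conclusion

Under Gaussian multipath fading, users that measure only the channels they use can follow the stable matching of the current rates. The requirement is that this matching visit each set of channels more often than the set produces new degrees of freedom. With exact measurements and the stated spectral assumptions, the number of errors passes from bounded to linear at this threshold. Three questions remain open: the case $\Delta=0$, the best dependence on the noise, and bounded regret without knowledge of the multipath matrices and Doppler supports.

## VII. Appendix

We use the following published results.

- **Rokhlin–Sinai [23].** If $(\xi_t)_{t\in\mathbb Z}$ is i.i.d. and $a(t)=\phi((\xi_{t+s})_{s\in\mathbb Z})$ for a measurable $\phi$ with finitely many values, then $(a(t))$ has a trivial remote past.
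- **Carbery–Wright [24].** If $Q$ is a nonzero real polynomial of degree at most $D$ and $\xi$ is a standard Gaussian vector, then $\Pr(|Q(\xi)|\le u)\le C_Qu^{1/D}$.
- **Concentration [25].** A $\Lambda$-Lipschitz function of a Gaussian vector, whose covariance has operator norm at most $s$, exceeds its mean by $u$ with probability at most $\exp(-u^2/(2\Lambda^2s))$. For a function of $n$ independent variables that changes by at most $b$ when one variable changes, the bound is $\exp(-2u^2/(nb^2))$.
- **F. and M. Riesz [26].** An $\ell^2$ sequence is zero if it vanishes on a half-line and its Fourier transform vanishes on a set of positive measure.
- **Paley–Wiener [26].** An entire function of exponential type at most $2\pi\beta$ that is square integrable on $\mathbb R$ is the Fourier transform of an $L^2$ function on $[-\beta,\beta]$.

### A. Proof of Theorem 3

Since $V$ has no zero column,
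$$\Big|\bigcup_\ell\Omega_\ell\Big|\le\rho(\mathcal K)=d(\mathcal K)<1.\tag{7}$$
Split each $\Omega_\ell$ into intervals of $[-1/2,1/2]$, and give each interval its own copy of column $\ell$. This changes neither $d$ nor the set of sequences $VF$. So we may assume that each $\Omega_\ell$ is an interval.

Formula (6) now extends every $F\in\mathcal H$ to an entire function. If $F(s)=0$ in $\mathbb C^L$, then $F(z)/(z-s)$ again belongs to $\mathcal H$. Indeed, the primitive of $\varphi_\ell(\omega)\mathbf e(\omega s)$ that vanishes at the left end of $\Omega_\ell$ also vanishes at the right end, and integration by parts gives the claim.

Define
$$\mathcal V_t=\{F\in\mathcal H:\ v_{a(s)}F(s)=0\text{ for all integers }s<t\},$$
$$\mathcal E_t(z)=\{F(z):F\in\mathcal V_t\}\subseteq\mathbb C^L,\qquad D_t=\max_{z\in\mathbb C}\dim\mathcal E_t(z).$$
The closed subspaces $\mathcal V_t$ decrease with $t$. The orthogonal projection onto $\mathcal V_t$ is a measurable function of $(a(s))_{s<t}$, being the strong limit of the projections defined by finitely many constraints. For an integer $s$, the space $\mathcal E_t(s)$ is the range of the $(s,s)$ block of this projection, so it is measurable too.

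*Step 1: $\dim\mathcal E_t(s)=D_t$ for every integer $s\ge t$.* Assume $D=D_t>0$. Consider tuples $F^1,\dots,F^D\in\mathcal V_t$ whose exterior product $F^1(z)\wedge\dots\wedge F^D(z)$ is not identically zero. Choose one whose product has the smallest order of vanishing at $s$.

Suppose that this order is positive. Then the vectors $F^1(s),\dots,F^D(s)$ are dependent. After an invertible constant linear change of the tuple, we have $F^1(s)=0$. The function $F^1(z)/(z-s)$ lies in $\mathcal V_t$, because no constraint is imposed at $s$. Substituting it for $F^1$ lowers the order by one, a contradiction. So the order is zero, which proves the step.

*Step 2: there is a deterministic subspace $\mathcal E$ such that, almost surely, $\mathcal E_t(s)=\mathcal E$ for all integers $s\ge t$.* The sequence $D_t=\dim\mathcal E_t(t)$ is stationary and nonincreasing, so almost surely it does not depend on $t$. For $t\le s$ we have $\mathcal E_s(s)\subseteq\mathcal E_t(s)$, and by Step 1 the dimensions agree. Thus $\mathcal E_s(s)=\mathcal E_t(s)$ for all $t\le s$.

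Letting $t\to-\infty$ shows that $\mathcal E_s(s)$ is measurable with respect to the remote past, up to null sets. It is therefore deterministic. By stationarity it does not depend on $s$.

*Step 3: channels that vanish on $\mathcal E$.* Let $A=\{k:v_k\mathcal E\ne\{0\}\}$, a deterministic set. If $k\notin A$ and $F\in\mathcal V_t$, then $v_kF(s)=0$ for all integers $s\ge t$. By (7) and the Riesz theorem, $v_kF$ vanishes on $\mathbb Z$. Hence $\mathcal H_\emptyset\subseteq\mathcal V_t\subseteq\mathcal H_A$, where
$$\mathcal H_A=\{F\in\mathcal H:\ v_kF=0\text{ on }\mathbb Z\text{ for all }k\notin A\}.$$
It remains to prove that $A$ is empty.

*Step 4: counting dimensions.* Since $\mathcal E_t(t)=\mathcal E$, the functional $F\mapsto v_{a(t)}F(t)$ is nonzero on $\mathcal V_t$ exactly when $a(t)\in A$. Let $Q_t$ be the orthogonal projection of $\ell^2(\mathbb Z;\mathbb C^L)$ onto $\mathcal V_t\ominus\mathcal V_{t+1}$. Then $\operatorname{tr}Q_t=\mathbf 1\{a(t)\in A\}$.

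These projections are mutually orthogonal, and $\sum_tQ_t\le\Pi$, where $\Pi$ projects onto $\mathcal H_A\ominus\mathcal H_\emptyset$. In the frequency domain, $\Pi$ is multiplication by a projection matrix. By rank–nullity, its rank at $\omega$ is the difference of the two ranks in the definition of $d(A)$. So the $(0,0)$ block of $\Pi$ has trace $d(A)$.

Stationarity, used as in the mass-transport principle [27], now gives
$$\Pr(a(0)\in A)=\sum_{s\in\mathbb Z}E\operatorname{tr}(Q_0)_{ss}=\sum_{s\in\mathbb Z}E\operatorname{tr}(Q_{-s})_{00}\le\operatorname{tr}\Pi_{00}=d(A).$$
By the hypothesis, $A=\emptyset$. $\square$

### B. Three lemmas

**Lemma 1.** *Let $\gamma=1/(4M)$. The probability that $\Phi$ is not constant on $\{h':\max_{i,k}|h'_{ik}-h_{ik}(0)|\le\epsilon\}$ is at most $C\epsilon^\gamma$. Almost surely all rates are positive and distinct, and different matchings have different sum rates.*

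*Proof.* The rule $\Phi$ is determined by the signs of finitely many polynomials $Q$ of degree at most $2M$. They are the differences $|h_{ik}|^2-|h_{i'k'}|^2$, and the differences of $\prod_i(1+|h_{i,a_i}|^2)$ between two matchings.

By (A2), each is a nonzero polynomial in the path gains. For the second type, set to zero the paths of all users except one whose channel differs in the two matchings. The path gains at time $0$ form a nondegenerate Gaussian vector, and the rows of $V_i$ are nonzero. This proves the second assertion.

For the first, assume $\epsilon\le1$. If $\Phi$ is not constant on the ball, some $Q$ has a zero there. Then $|Q(h(0))|\le C\epsilon(1+\|h(0)\|)^{2M}$. By Markov's inequality the right side exceeds $\sqrt\epsilon$ with probability $O(\sqrt\epsilon)$. By Carbery–Wright, $|Q(h(0))|\le\sqrt\epsilon$ has probability $O(\epsilon^\gamma)$. $\square$

For the rest of this subsection and the next, assume $\Delta>0$. Write $\Omega^\delta=\Omega+[-\delta,\delta]\subseteq\mathbb T$. For $\delta>0$ this is a finite union of arcs. Since the supports are closed, $|\Omega_{i\ell}^{2\delta}\setminus\Omega_{i\ell}|\to0$ as $\delta\to0$. We can therefore fix $\delta\in(0,1/4)$ such that all $q_i$ and $q_i^\circ$ remain sufficient for the supports $\Omega^{2\delta}_{i\ell}$. We again consider one user and omit its index.

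Let $\mathcal B^\delta$ be the space of sequences $x=VF$ with $F_\ell(t)=\int\mathbf e(\omega t)\,d\nu_\ell(\omega)$, where $\nu_\ell$ is a finite complex measure on $\Omega_\ell^\delta$. Define $\mathcal B^0$ in the same way from $\Omega_\ell$. Both spaces are shift invariant. Put $\|x\|_\infty=\sup_{k,t}|x_k(t)|$ and
$$w(t)=\Big(\frac{\sin\pi\delta t}{\pi\delta t}\Big)^2,\qquad \|w\|_1=\sum_{t\in\mathbb Z}w(t),\qquad\theta=\frac1{2\|w\|_1}.$$
We have $w(0)=1$ and $0\le w\le1$, and the spectrum of $w$ lies in $[-\delta,\delta]$.

Call a word $(u_{-b},\dots,u_{-1})\in\mathcal K^b$ *good* if there is a finite $\Gamma$ such that
$$|x_k(0)|\le\Gamma\max_{-b\le s<0}|x_{u_s}(s)|+\theta\|x\|_\infty\qquad\text{for all }x\in\mathcal B^\delta,\ k\in\mathcal K.\tag{8}$$
For fixed $b$ there are finitely many words, so one $\Gamma$ serves for all the good ones.

**Lemma 2.** *For $a=a^*$ and for $a=a^\circ$ (extended to $\mathbb Z$), the probability that $(a(-b),\dots,a(-1))$ is good tends to one as $b\to\infty$.*

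*Proof.* Each path can be realized as a two-sided moving average of i.i.d. Gaussian variables, with transfer function the square root of its density. By the Rokhlin–Sinai theorem, $a^*$ has a trivial remote past. So does the i.i.d. process $a^\circ$. Theorem 3 therefore applies to both, with the supports $\Omega_\ell^{2\delta}$.

Let $\mathcal X=V\mathcal H$ for these supports. It consists of the $\ell^2$ sequences whose Fourier transform at almost every $\omega$ lies in the span of the columns $\ell$ with $\omega\in\Omega_\ell^{2\delta}$. Indeed, only finitely many sets of columns occur, so their pseudoinverses are uniformly bounded. Thus $\mathcal X$ is a Hilbert space.

By Theorem 3, almost surely the functionals $x\mapsto x_{a(s)}(s)$, $s<0$, have no common nonzero null vector in $\mathcal X$. Their span is then dense in the dual. So for each $k$ there are finitely many coefficients $c_s$ with
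$$\Big|x_k(0)-\sum_{s<0}c_sx_{a(s)}(s)\Big|\le\frac{\theta}{\sqrt K\|w\|_2}\,\|x\|_2\qquad(x\in\mathcal X).$$
If $x\in\mathcal B^\delta$, then $wx\in\mathcal X$ and $\|wx\|_2\le\sqrt K\|w\|_2\|x\|_\infty$. Applying the inequality to $wx$ gives (8) for all large $b$. $\square$

Fix $\kappa\in(0,\delta]$ so small that
$$2\kappa\log(2e/\kappa)\le\tfrac12\pi\delta\sqrt\kappa,\tag{9}$$
and put $c_0=\pi\delta\sqrt\kappa/4$. Note that $\kappa$ does not depend on $b$.

Given $b$ and a word $(u_{-n},\dots,u_{-1})$, call a time $t\in[-n,-1]$ *good* if $t-b\ge-n$ and $(u_{t-b},\dots,u_{t-1})$ is good. Call the other times in $[-n,-1]$ *bad*.

**Lemma 3.** *Fix $b$. There is $C$ such that the following holds for all large $n$. If a word of length $n$ has at most $\kappa n$ bad times, then for each $k$ there are coefficients $c_s$, $-n\le s<0$, with*
$$\sum_s|c_s|\le Ce^n,\qquad\Big|v_{k\ell}-\sum_sc_sv_{u_s\ell}\,\mathbf e(\omega s)\Big|\le Ce^{-c_0n}\quad\text{for all }\ell\text{ and }\omega\in\Omega_\ell.$$

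*Proof.* We construct a narrowband multiplier that removes the bad times, the future and the distant past.

*The multiplier.* Let $\mathcal Z$ consist of the bad times and the integers in $[1,\kappa n]$. Its size $\zeta$ is at most $2\kappa n$. Put
$$Z(t)=\prod_{s\in\mathcal Z}\frac{\sin((s-t)/n)}{\sin(s/n)},\qquad J(t)=\frac{\sinh\big(\pi\delta\sqrt{(n+t)(\kappa n-t)}\big)}{\pi\delta\sqrt{(n+t)(\kappa n-t)}}.$$

The function $Z$ is a trigonometric sum with frequencies in $[-\delta/2,\delta/2]$. It equals one at $0$ and vanishes on $\mathcal Z$. For $s\in\mathcal Z$ we have $|\sin(s/n)|\ge|s|/(2n)$. The elements of $\mathcal Z$ are distinct nonzero integers, so
$$\prod_{s\in\mathcal Z}|s|\ge\lfloor\zeta/2\rfloor!\,\lceil\zeta/2\rceil!\ge(\zeta/2e)^\zeta.$$
Hence $|Z|\le(4en/\zeta)^\zeta\le(2e/\kappa)^{2\kappa n}\le e^{2c_0n}$ on $\mathbb R$, by (9).

The function $J$ is a shifted transform of the Kaiser window [28]. It is entire of exponential type $\pi\delta$ and square integrable on $\mathbb R$. By Paley–Wiener its spectrum lies in $[-\delta/2,\delta/2]$. On the real line $|J|\le e^{\pi\delta n}\le e^n$, and $|J|\le1$ outside $[-n,\kappa n]$. Also $J(0)\ge e^{3c_0n}$ for large $n$.

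Thus $G=JZ/J(0)$ is the Fourier transform of a finite measure on $[-\delta,\delta]$, and
$$G(0)=1,\qquad G=0\text{ on }\mathcal Z,\qquad|G|\le e^n\text{ on }\mathbb R,\qquad|G|\le e^{-c_0n}\text{ outside }[-n,\kappa n].$$

*An inequality for bounded signals.* Let $x\in\mathcal B^0$, and put $\tilde x=Gx\in\mathcal B^\delta$. Define
$$\eta=\max_{-n\le s<0}|x_{u_s}(s)|,\qquad Y=\sup_{k,\ t\ne0}|\tilde x_k(t)|.$$
Every nonzero integer is good, belongs to $\mathcal Z$, or lies outside $[-n,\kappa n]$. Applying (8) to the shifts of $\tilde x$ at the good times gives
$$Y\le\Gamma e^n\eta+e^{-c_0n}\|x\|_\infty+\theta\|\tilde x\|_\infty.\tag{10}$$

By (7) for the widened supports, some $\omega_0$ lies outside the closed set $\bigcup_\ell\Omega_\ell^{2\delta}$. The sequence $w\tilde x_k$ is summable, and its continuous Fourier transform vanishes outside that set. Therefore
$$\sum_tw(t)\,\tilde x_k(t)\,\mathbf e(-\omega_0t)=0.$$
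This gives $|\tilde x_k(0)|\le\|w\|_1Y$, and so $\|\tilde x\|_\infty\le\|w\|_1Y$. The last term of (10) is then at most $Y/2$. Since $\tilde x(0)=x(0)$, we obtain
$$|x_k(0)|\le Ce^n\eta+Ce^{-c_0n}\|x\|_\infty.\tag{11}$$

*Duality.* Give $\mathbb C^n\times\mathcal B^0$ the norm $\|(y,x)\|=Ce^n\|y\|_\infty+Ce^{-c_0n}\|x\|_\infty$. By (11), the functional $x_k(0)$ has norm at most one on the subspace of pairs with $y_s=x_{u_s}(s)$. Extend it by the Hahn–Banach theorem.

The restriction of the extension to $\mathbb C^n$ gives coefficients with $\sum_s|c_s|\le Ce^n$. Its restriction to $\mathcal B^0$ gives
$$\Big|x_k(0)-\sum_sc_sx_{u_s}(s)\Big|\le Ce^{-c_0n}\|x\|_\infty\qquad(x\in\mathcal B^0).$$
Finally take $x(t)$ to be column $\ell$ of $V$ multiplied by $\mathbf e(\omega t)$, with $\omega\in\Omega_\ell$. $\square$

### C. Proof of Theorem 1

By Lemma 2, fix $b$ such that, for every user, a length-$b$ word of $a_i^*$ or of $a_i^\circ$ fails to be good with probability at most $\kappa/8$. Consider a slot $t$ in a frame of length $m$. We prove that
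$$\Pr\big(a(t)\ne a^*(t)\big)\le C\exp(-cm^{2\alpha}).\tag{12}$$
By enlarging $C$, we may assume that $m$ is large.

**Errors in the exploitation phases.** The coefficients in (5) depend on the fading through the past choices. We therefore bound the error for all possible past choices at once.

Call slot $t$ *unsafe* if at least one of the following occurs:

- For some user, some channel, and some possible word of past choices that has a certificate, the prediction (5) formed from that word has error greater than $2e^{-m/2}$.
- The rule $\Phi$ is not constant on the ball of radius $2e^{-m/2}$ around $h(t)$.

For a fixed word, the noiseless part of the prediction error is a circularly symmetric Gaussian variable. By (4), its variance is at most $e^{-2m}\sum_\ell\|f_{i\ell}\|_1$. Its modulus exceeds $e^{-m/2}$ with probability at most $\exp(-ce^m)$. There are at most $MK\cdot K^{m^2}$ choices of user, channel and word.

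For the noise, note that $\sigma\le e^{-m^2}$. By Markov's inequality, all noise values in the preceding $m^2$ slots have modulus at most $e^{-3m^2/4}$, except with probability at most $MKm^2e^{-m^2/2}$. In that case their contribution to (5) is at most $e^{-m^2/4}\le e^{-m/2}$.

Together with Lemma 1, these bounds give
$$\Pr(t\text{ is unsafe})\le Ce^{-\gamma m/2}.\tag{13}$$
In a safe exploitation slot, $a(t)=a^*(t)$.

**The probability of an interrupt.** Let $n=\lfloor m^2/8\rfloor$, and consider the window $[t-n,t-1]$. At least $\lfloor m/2\rfloor$ frames of length at least $m/2$ immediately precede the current frame. So the window lies in frames of length at least $m/2$, and it meets at most $m/4+2$ of them. It therefore splits into at most $m/2+4$ runs, each consisting only of exploitation slots or only of exploration slots.

By (13), the whole window is safe except with probability at most $Cne^{-\gamma m/4}$. When it is safe, user $i$ follows either $a_i^*$ or $a_i^\circ$ throughout each run.

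Let $U^*$ and $U^\circ$ count the length-$b$ words of $a_i^*$ and of $a_i^\circ$ inside the window that are not good. Neither count depends on the algorithm's decisions. If the window is safe, the number of bad times in the user's actual word is at most
$$U^*+U^\circ+b(m/2+4).\tag{14}$$

We have $EU^\circ\le\kappa n/8$, and each symbol affects at most $b$ words. Hence $\Pr(U^\circ>\kappa n/3)\le e^{-cn}$.

To bound $U^*$, let $\mathcal D$ be the set of $b$-tuples of gain matrices for which $\Phi$ gives user $i$ a word that is not good. Put
$$\psi=\max\{0,\ 1-\operatorname{dist}(\cdot,\mathcal D)/\epsilon\},$$
with Euclidean distance. By Lemma 1 we can fix $\epsilon>0$ such that
$$E\,\psi(h(1),\dots,h(b))\le\kappa/8+Cb\epsilon^\gamma\le\kappa/4.$$
The sum of $\psi$ over the consecutive $b$-tuples in the window dominates $U^*$. It is a $(\sqrt{bn}/\epsilon)$-Lipschitz function of the gains in the window.

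The covariance of these gains has operator norm at most $Cn^{1/p}$. To see this, let $P$ be a trigonometric polynomial with $n$ coefficients and $\|P\|_2=1$. Then $\|P\|_\infty^2\le n$, and Hölder's inequality gives $\int f|P|^2\le\|f\|_p\,n^{1/p}$ for each path density $f$. Gaussian concentration now yields
$$\Pr(U^*>\kappa n/3)\le\exp(-cn^{1-1/p}).$$

Outside these exceptional events, (14) is at most $\kappa n$ for every user. Lemma 3 then provides certificates, because $Ce^n\le e^{m^2/2}$ and $Ce^{-c_0n}\le e^{-m}$ for large $m$. So an interrupt occurs at $t$ with probability at most $C\exp(-cm^{2\alpha})$.

**The total regret.** Slot $t$ is an exploration slot only if an interrupt occurred in one of the $m$ slots of its frame. A union bound and (13) prove (12).

The regret in slot $t$ is zero when $a(t)=a^*(t)$. Otherwise its modulus is at most $\sum_{i,k}r_{ik}(t)$, which has a finite second moment. By the Cauchy–Schwarz inequality, its expected modulus obeys a bound of the form (12).

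The frames with $m_j=j$ contribute at most $\sum_jCj\exp(-cj^{2\alpha})<\infty$ to $N(T)+|R(T)|$. This and the Borel–Cantelli lemma prove (i). When $\sigma>0$, every other frame has length $\lfloor\sqrt{\log(1/\sigma)}\rfloor$, which proves (ii). $\square$

### D. Proof of Theorem 2

Choose $i$ and $A$ with $d_i(A)-q_i(A)=4\epsilon>0$. Fix a policy and a horizon $T$. We may assume that $N(T)\le\epsilon T$.

**The component that is visible only in $A$.** Let $B(\omega)=V_i\operatorname{diag}\big(\sqrt{f_{i\ell}(\omega)}\big)$. Let $P(\omega)$ project onto the common kernel of the rows of $B(\omega)$ outside $A$. We can realize the gains of user $i$ as $h'+u$, where $h'$ and $u$ are independent circularly symmetric stationary Gaussian processes with spectral matrices $B(I-P)B^*$ and $BPB^*$.

The process $u$ vanishes on the channels outside $A$. Since the densities are positive on their supports,
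$$\int\operatorname{rank}(BPB^*)\,d\omega=d_i(A).$$
Let $\Pi(\omega)$ project onto the eigenspaces of $BPB^*$ with eigenvalue at least $\lambda$. Choose $\lambda>0$ so that $\int\operatorname{rank}\Pi\,d\omega\ge d_i(A)-\epsilon$.

Let $\Sigma$ be the covariance of $(u(1),\dots,u(T))$, and let $\Pi_T$ be the block Toeplitz matrix of the same size with symbol $\Pi$. Then
$$\Sigma\ge\lambda\Pi_T,\qquad0\le\Pi_T\le I,\qquad\operatorname{tr}\Pi_T\ge(d_i(A)-\epsilon)T.\tag{15}$$

**The remaining uncertainty.** Let $\mathcal G$ be generated by the policy's random seed, the entire process $h'$, all gains of the other users, and all measurements up to time $T$. Let $n_A$ be the number of slots up to $T$ in which user $i$ accesses $A$. Then
$$En_A\le q_i(A)T+N(T)\le(q_i(A)+\epsilon)T.$$

Reveal the seed, $h'$ and the other users' gains first, and then the measurements in order. Each measurement is either already known, or reveals one coordinate of $u$ that was selected using what is already known. So, given $\mathcal G$, the vector $(u(t))_{t\le T}$ is Gaussian and circularly symmetric about its mean. Its covariance $\Sigma'$ differs from $\Sigma$ by a matrix of rank at most $n_A$.

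By Weyl's inequalities, $\operatorname{tr}\Sigma'$ is at least the sum of all but the $n_A$ largest eigenvalues of $\Sigma$. With (15) this gives
$$\operatorname{tr}\Sigma'\ge\lambda(\operatorname{tr}\Pi_T-n_A),\qquad\text{and hence}\qquad E\operatorname{tr}\Sigma'\ge2\lambda\epsilon T.$$

Let $H$ be the largest variance of any gain. Every conditional variance is at most $H$. So, on average over $t\le T$, the probability that
$$\operatorname{Var}(h_{ik}(t)\mid\mathcal G)\ge\lambda\epsilon/K\quad\text{for some }k\tag{16}$$
is at least $2\pi_0$, where $\pi_0=\lambda\epsilon/(2KH)$.

The conditional means of the $MK$ gains at time $t$ have second moments at most $H$. Put $\Lambda^2=MKH/\pi_0$. Then all of them have modulus at most $\Lambda$, except with probability at most $\pi_0$. Let $\mathcal A_t\in\mathcal G$ be the event that this bound and (16) both hold. We have $\sum_{t\le T}\Pr(\mathcal A_t)\ge\pi_0T$.

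**Uncertainty forces errors.** The allocation $a(t)$, the gains of the accessed links, and all gains of the other users are $\mathcal G$-measurable. On $\mathcal A_t$ these gains therefore have modulus at most $\Lambda$.

On the same event, the gain in (16) is conditionally Gaussian, with bounded mean and with variance bounded below. So with conditional probability at least some $c_1>0$, independent of the policy and of $T$,
$$|h_{ik}(t)|^2>(1+\Lambda^2)^M.$$
In that case the pair $(i,k)$ violates stability. Its rate alone also exceeds the sum of the rates of all accessed links. For either rule, $a(t)\ne a^*(t)$. We conclude that
$$N(T)\ge c_2T,\qquad c_2=\min\{\epsilon,\pi_0c_1\}.$$

Finally consider the maximum sum-rate rule. By Lemma 1, the best matching almost surely earns strictly more than every other action profile, including those with collisions. Choose $\chi>0$ such that this gap is below $\chi$ with probability at most $c_2/2$. The regret in each slot is nonnegative, so
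$$R(T)\ge\chi\big(N(T)-c_2T/2\big)\ge\chi c_2T/2.\qquad\square$$
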